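# Counting the Confusing Labels: An Exact Law for Primal and Dual Sparsity in Extreme Multiclass and Multilabel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider max-margin classification with $K\to\infty$ labels and an L1 or Elastic-Net penalty. The efficiency of PD-Sparse on this problem depends on the numbers of nonzero primal and dual variables, but its analysis only compares these two numbers, and only for the pure L1 penalty. We determine both, with exact leading constants, on a low-noise Gaussian mixture with $D$ features. On balanced multiclass data with an L1 penalty, almost every instance has $(2+o(1))\log K\log(D/K)$ confusing labels. On unbalanced data, almost all labels receive asymptotically the same number of weights, whatever their frequencies. For the Elastic Net, both counts follow a water-filling rule, and the known primal-dual inequality reverses by an explicit factor. The proof compares the joint primal-dual solution with an array of independent Gaussians.

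## 1. Introduction

In Extreme Classification, a linear model has one weight for every feature and label, and its dual has one variable for every instance and label. Both matrices are typically too large to store. PD-Sparse (Yen et al., 2016) works with their nonzero entries only. Its authors show that the optimal solutions satisfy $nnz(W)\le nnz(A)$ under an L1 penalty, and they assume that each instance has few *confusing labels*, so that $nnz(A)$ is small. Their algorithm solves an Elastic-Net problem, which that inequality does not cover. Yen et al. (2017) later obtained sparse approximate dual solutions for a one-versus-all loss, in which the labels do not interact.

A separate thread of research computes exact asymptotics on Gaussian data. Its tools include message passing (Bayati & Montanari, 2012; Loureiro et al., 2021), Gaussian comparison (Thrampoulidis et al., 2015; Miolane & Montanari, 2021; Ghane et al., 2026) and the Kac–Rice formula (Asgari et al., 2025). These results fix the number of classes and let the dimension grow in proportion to the sample size. Outside that regime, Stojanovic et al. (2022) analyze the risk of the binary L1-margin classifier, and Chen & Pittel (2018) give polylogarithmic support bounds for random quadratic programs. For the L2 penalty, Wang et al. (2021) show that every multiclass constraint becomes active in sufficiently high dimension.

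In this paper, we ask what the actual relation between primal and dual sparsity is, and how the nonzeros are distributed over labels and instances. We answer both questions for a Gaussian mixture in which each label has its own block of features. The answer holds for every exact optimum. To our knowledge, it is the first sharp count of a sparse primal-dual solution with a growing number of interacting labels.

## 2. Problem Formulation

Let $X\in\mathbb R^{N\times D}$ be the design matrix and $Y\in\{0,1\}^{N\times K}$ the label matrix. Instance $i$ has positive labels $\mathcal P_i$ and negative labels $\mathcal N_i$. Label $k$ has positive instances $\mathcal Y_k$ and frequency $n_k=|\mathcal Y_k|$.

**Loss and Penalty** With the separation ranking loss (Crammer & Singer, 2003), the training problem is

$$\min_W\ \sum_{k=1}^K\Big(\|w_k\|_1+\frac\gamma2\|w_k\|^2\Big)+C\sum_{i=1}^N L_i(W^Tx_i),\qquad L_i(z)=\max_{k\in\mathcal P_i,\,k'\in\mathcal N_i}(1+z_{k'}-z_k)_+ .\tag{1}$$

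Up to scaling, $\gamma=0$ is the L1 problem of Yen et al. (2016), and $\gamma=1/\lambda$ is their Elastic-Net problem. The dual matrix $A$ has columns $\alpha_k$ and rows $\alpha^i$. A pair $(W,A)$ is optimal when $X^T\alpha_k\in\gamma w_k+\partial\|w_k\|_1$ and $-\alpha^i\in C\,\partial L_i(W^Tx_i)$ for all $k,i$. We write $k_A=nnz(A)/N$.

**Keyword Model** Divide the features into $K$ blocks of $M=D/K$ keywords. For $j$ in block $k$, let

$$x_{ij}=y_{ik}+\eta\,G_{ij},$$

where $Y$ is deterministic and the $G_{ij}$ are independent standard Gaussians. Put

$$\ell=\log K,\qquad s_0=2\log K\log M,\qquad \kappa=\frac{\gamma}{\eta\,\ell\sqrt{2\log M}} .$$

We fix an integer $\nu\ge6$ and assume:

1. $1\le n_k\le\nu$, $1\le|\mathcal P_i|\le\nu$, and $\mathcal Y_k\not\subseteq\mathcal Y_{k'}$ for $k\ne k'$.
2. $K^{1/\nu}\le M\le K^\nu$ and $\ell^{-\nu}\le\eta\le\ell^{-6}$.
3. $C\ge2\nu$ and $0\le\kappa\le\nu$.

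Limits are taken as $K\to\infty$, and "w.h.p." means with probability tending to one. Constants in $\lesssim$ and $O(\cdot)$, and rates in $o(\cdot)$, depend only on $\nu$. Note that $N\asymp K$.

**The Sparsity Law** Let $\chi>0$ be the unique solution of

$$f(\chi):=\frac1K\sum_k\Big(\frac{\chi}{\sqrt{n_k}}-\frac\kappa\chi\Big)_+=1,\tag{2}$$

and put $q_k=(\chi^2-\kappa\sqrt{n_k})_+$ and $\bar q=\frac1K\sum_kq_k$.

**Theorem 1 (Primal and Dual Sparsity).** *W.h.p., every optimal pair of (1) satisfies*

$$\frac1K\sum_k\big|nnz(w_k)-s_0\max(\chi^2,\kappa\sqrt{n_k})\big|=o(s_0),$$

$$\frac1K\sum_k\big|nnz(\alpha_k)-s_0q_k\big|=o(s_0),$$

$$\frac1N\sum_i\Big|nnz(\alpha^i)-s_0\bar q\sum_{k\in\mathcal P_i}\frac1{n_k}\Big|=o(s_0).$$

Equation (2) has a closed-form solution in two cases.

**Corollary 1 (L1 Penalty).** *If $\gamma=0$, then w.h.p. all but $o(K)$ labels have*

$$nnz(w_k)\sim nnz(\alpha_k)\sim 2\Big(\frac1K\sum_{k'}n_{k'}^{-1/2}\Big)^{-2}\log K\,\log\frac DK .$$

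Thus a frequent label receives asymptotically no more weights than a rare one. Frequency acts on the instances instead. In multiclass data, the number of confusing labels of an instance is inversely proportional to the size of its class.

**Corollary 2 (Elastic Net).** *For multiclass data with all $n_k=n$, let $R=\frac12\big(1+\sqrt{1+4\kappa/\sqrt n}\big)$. Then w.h.p.*

$$k_A\sim Rs_0,\qquad \frac{nnz(W)}{nnz(A)}\sim R,\qquad \frac{nnz(W)}N\sim\frac{k_A^2}{2\log K\log(D/K)} .$$

The last relation involves neither the penalty nor the noise level. The loss alone does not produce this degree of dual sparsity, as the next result shows.

**Proposition 1 (L2 Penalty).** *For multiclass data from the same model, replace the penalty in (1) by $\frac12\sum_k\|w_k\|^2$. Then w.h.p. $k_A\gtrsim\min(\sqrt M,\eta\sqrt K)$.*

## 3. Analysis

### 3.1. The Restricted Problem

We first minimize the penalty subject to zero loss, with each $w_k$ nonnegative and supported on its own block. Appendix B shows that this problem has the same optimal pairs as (1).

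Regard $w_k$ as a vector in $\mathbb R_+^M$, and let $G_k$ be the corresponding $N\times M$ block of $G$. Define

$$m_k=\|w_k\|_1,\qquad a_k=\sum_{i\in\mathcal Y_k}\alpha_{ik},\qquad\tau_i=\max_{k\in\mathcal N_i}(G_kw_k)_i,\qquad\tilde\gamma=\gamma/\eta .$$

In a *KKT pair* of the restricted problem, each $\alpha^i$ sums to zero, is nonnegative on $\mathcal P_i$, and is nonpositive on $\mathcal N_i$. Moreover,

$$(G_kw_k)_i\le\tau_i\ \ (k\in\mathcal N_i),\qquad (G_kw_k)_i\ge\tau_i+\frac{1-m_k}\eta\ \ (k\in\mathcal P_i),\tag{3}$$

$$(G_k^T\alpha_k)_j\le\frac{1-a_k}\eta+\tilde\gamma w_{jk},\tag{4}$$

with equality in (3) when $\alpha_{ik}\neq0$ and in (4) when $w_{jk}>0$.

### 3.2. Thresholding Form

We omit the subscript $k$ when discussing one label. Let $B$ and $S$ be the supports of $w$ and $\alpha$, with sizes $b$ and $s$. Put

$$\rho=\|w\|,\quad\sigma=\|\alpha\|,\quad\hat w=w/\rho,\quad\hat\alpha=\alpha/\sigma,\quad\beta=(-\alpha)_+ .$$

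Define $u,v>0$ by $uv=s$ and $v-u=Q:=\hat\alpha^TG\hat w$, and set

$$\theta=\frac{1-a}{\eta\sigma},\quad U=u+\frac{\tilde\gamma\rho}\sigma,\quad\omega=\frac v\sigma,\quad h=G^T\hat\alpha+u\hat w,\quad g=G\hat w-v\hat\alpha .$$

The vectors $h,g$ are analogues of the debiased Lasso estimate (Miolane & Montanari, 2021). By (3) and (4),

$$(h-\theta)_+=U\hat w,\qquad (g_i-\tau_i/\rho)_+=\omega\beta_i\quad(i\notin\mathcal Y_k).\tag{5}$$

Evaluating $\alpha^TGw$ with the same conditions gives

$$\alpha_+^TGw=\beta^T\tau+\theta\sigma m+\tilde\gamma\rho^2,\tag{6}$$

$$v=\theta m/\rho+U,\qquad Uv=s+\tilde\gamma\rho\omega .\tag{7}$$

### 3.3. Comparison with Independent Gaussians

Let $\psi_0(t)=\Pr(Z>t)$ and $\psi_r(t)=\mathbb E(Z-t)_+^r$ for $r=1,2$, where $Z$ is standard Gaussian. For $\mathcal R\subseteq[N]$, put

$$s_k(\mathcal R)=\#\{i\in\mathcal R:\beta_{ik}>0\},\quad\beta_k(\mathcal R)=\sum_{i\in\mathcal R}\beta_{ik},\quad F_{r,k}(\mathcal R)=\sum_{i\in\mathcal R\setminus\mathcal Y_k}\psi_r(\tau_i/\rho_k).$$

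Let $T=\frac1K\sum_k(s_k+b_k)$. The following theorem lets us treat $h$ and $g$ in (5) as standard Gaussian vectors, although the thresholds depend on all the data.

**Theorem 2 (Gaussian Comparison).** *W.h.p., for every KKT pair and every $\mathcal R\subseteq[N]$, there are $\xi_k\ge1$ with $\sum_k\xi_k\lesssim K\log(T\ell)$ such that each label satisfies*

$$|b-M\psi_0(\theta)|+|Um/\rho-M\psi_1(\theta)|\le\sqrt{\xi b}+\xi,\qquad\big|U-\sqrt{M\psi_2(\theta)}\big|\le\sqrt\xi,\tag{8}$$

$$|s(\mathcal R)-F_0(\mathcal R)|+|\omega\beta(\mathcal R)-F_1(\mathcal R)|\le\sqrt{\xi s(\mathcal R)}+\xi .\tag{9}$$

The proof is in Appendix A. Like Asgari et al. (2025), we apply the Kac–Rice formula to the optimality equations on a deterministic submanifold. The new step is to bound the expected determinant by the Jacobian of the thresholding map (5), losing only a factor $(T\ell)^{O(1)}$ per label. Appendix B shows that $T\lesssim\ell^2$, and Appendix C proves Theorem 1 and Proposition 1.

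## 4. Practical Issues

### 4.1. Choice of Penalty

Theorem 1 gives $nnz(W)-nnz(A)=\kappa s_0\sum_k\sqrt{n_k}+o(Ks_0)$. Within our assumptions, the L2 term used by PD-Sparse therefore preserves the L1 sparsity exactly when $\kappa\to0$, that is, when $\lambda\eta\log K\sqrt{\log M}\to\infty$.

### 4.2. Range of Validity

The results require bounded label frequencies, disjoint keyword blocks and slowly vanishing noise. They describe the optimum rather than the iterates of a solver. Our error bounds decay slowly, so we do not claim numerical accuracy on present data sets.

## 5. Appendix A: Proof for Theorem 2

### 5.1. Crude Bounds

Let $\Lambda$ be a large constant multiple of $\sqrt\ell$. Gaussian tail bounds and a union bound give the following event w.h.p.

**(G1)** All entries of $G$ have magnitude at most $\Lambda$. All row averages of each $G_k$ have magnitude at most $\Lambda/\sqrt M$. Every $s\times b$ submatrix has operator norm $O(\sqrt{(s+b)\ell})$.

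Let $\bar w\in\mathbb R^M$ be the constant vector with sum $1+4\eta\Lambda$. Its penalty is $1+O(\eta\Lambda)$. On (G1), a label using $\bar w$ scores at least $1+2\eta\Lambda$ on its positive instances and at most $2\eta\Lambda/\sqrt M$ on its negative ones. Any label with $m\le2$ has scores of magnitude at most $2\eta\Lambda$ on its negative instances.

**Lemma 1.** *On (G1), the restricted problem is feasible, and every KKT pair has*

$$\sum_km_k\le K(1+O(\eta\Lambda)),\quad\tau_i\ge-2\Lambda,\quad m_k\ge1-3\eta\Lambda,\quad\|\alpha_k\|_1\ge\tfrac12,\quad\sum_k\|\alpha_k\|_1\lesssim K .$$

*Proof.* Using $\bar w$ for every label is feasible, so the optimal penalty is at most $K(1+O(\eta\Lambda))$. More than $\nu$ labels then have $m\le2$, which bounds $\tau_i$. The bound on $m_k$ follows from (3). An equality in (4) gives $1\le(1+\eta\Lambda)\|\alpha_k\|_1$. Finally, (3) and (4) imply

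$$\Gamma_k:=\tilde\gamma\rho_k^2+(m_k-a_k)/\eta-\alpha_k^T\tau=0 .\tag{10}$$

Summing over $k$ gives $\frac12\sum_k\|\alpha_k\|_1=\sum_ka_k=\sum_k(m_k+\gamma\rho_k^2)\lesssim K$. ∎

### 5.2. Rounded Copies of a Solution

Define $p_k\in\mathbb R^{B_k}$ and $z_k\in\mathbb R^{S_k}$ as the right sides of the equalities in (4) and (3):

$$p_{jk}=(1-a_k)/\eta+\tilde\gamma w_{jk},\qquad z_{ik}=\tau_i+y_{ik}(1-m_k)/\eta .$$

Then $Q=\langle p,\hat w\rangle/\sigma=\langle z,\hat\alpha\rangle/\rho$, $h_B=p/\sigma+u\hat w$ and $g_S=z/\rho-v\hat\alpha$. These are deterministic functions of $(W,A,\tau)$. On (G1),

$$m_k,\|\alpha_k\|_1\ge\tfrac12,\qquad\sum_k(m_k+\|\alpha_k\|_1)\lesssim K,\qquad\frac{\|z_k\|}{\rho_k}+\frac{\|p_k\|}{\sigma_k}\lesssim\sqrt{(s_k+b_k)\ell}.\tag{11}$$

Put $\mu=(1-m)/(\eta\rho)$ and $\Delta=\eta^{-1}\sqrt{(s+b)\ell}$. Condition (11) implies

$$|\theta|\sqrt b,\ \ U,\ \ v,\ \ |\mu|,\ \ \|\tau_S\|/\rho\ \lesssim\ \Delta .\tag{12}$$

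To see this, first note that $u,v\le|Q|+\sqrt s$. If $\theta\ge0$, there is no cancellation in $p/\sigma=\theta\mathbf 1+(U-u)\hat w$. If $\theta<0$, then $\sigma\ge a/\sqrt\nu$ gives $|\theta|\le\sqrt\nu/\eta$. Finally, $\rho\ge m/\sqrt b$ gives $|\mu|\le\sqrt b/\eta$, and the bound on $\tau_S$ follows from that on $z$. Since $uv=s\ge1$, the numbers $U,\rho,\omega$ all lie in $[K^{-O(1)},K^{O(1)}]$.

Fix a power of two $T_0\le2(N+M)$, consider pairs with $T\le T_0$, and put $\delta=\eta^2/(T_0\ell^2)$. Then

$$\delta\ell\sum_k\Delta_k^2\le K.\tag{13}$$

The *grid* consists of $0$ and the numbers $\pm(1+\delta)^j$ with magnitude in $[K^{-c},K^c]$, for a large constant $c$. It has $(T_0\ell)^{O(1)}$ points. Round $\theta,U,\rho,\omega,\mu$ up to grid values $\theta',U',\rho',\omega',\mu'$, and put $\tau'=\tau+\delta\tau_+$. Then $\theta\le\theta'$ and $\tau_i/\rho\le\tau_i'/\rho'$.

For any radii $V_k\in[U_k',(1+\delta)U_k']$, define a *copy* $(H,Z)$ of $(h,g)$ by

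$$H_{jk}=\theta_k'+V_k\hat w_{jk}\ \ (j\in B_k),\qquad Z_{ik}=\tau_i'/\rho_k'+y_{ik}\mu_k'-\omega_k'\alpha_{ik}\ \ (i\in S_k),$$

leaving the other entries unchanged. A copy satisfies (5) with $\theta',V,\tau',\rho',\omega'$ in place of $\theta,U,\tau,\rho,\omega$.

**Lemma 2.** *Let $E$ be a Borel set of arrays with standard Gaussian measure $\Pr(E)$. The probability that (G1) holds and some KKT pair with $T\le T_0$ has all its copies in $E$ is at most $(T_0\ell)^{O(K)}\Pr(E)$.*

*Proof.* We use the Kac–Rice formula (Azaïs & Wschebor, 2009, Theorem 6.2 and Proposition 6.5). Let $\Phi$ be a smooth Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$, with a nondegenerate law at each point. Its expected number of zeros in a Borel set is the integral over that set of $\mathbb E[\,|\det\Phi'|\mid\Phi=0]$ times the density of $\Phi$ at $0$.

*Step 1: the field.* Fix all supports. Let $\mathcal A_i$ be the support of $\alpha^i$, and call row $i$ active if $\mathcal A_i\neq\emptyset$. The unknowns are $W$, the zero-sum rows of $A$ with their prescribed signs, and $\tau_i$ for active rows. We use all but one entry of each active $\alpha^i$ as coordinates. The equations are

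$$\Phi_k^1=(G_k^T\alpha_k)_{B_k}-p_k=0,\qquad\Phi_k^2=(G_kw_k)_{S_k}-z_k=0 .$$

Let $J$ be their absolute Jacobian determinant. The combination $\langle\alpha,\Phi^2\rangle-\langle w,\Phi^1\rangle=\Gamma$ is deterministic, and $\partial_\rho\Gamma=2\tilde\gamma\rho+\|\hat w\|_1/\eta\ge1$. We therefore solve (10) for each $\rho_k$, on the open set where a positive root exists, and keep the variables $(\hat w,A,\tau)$.

The remaining field is $(P\Phi_k^1,\Phi_k^2)_k$, where $P$ projects onto $\hat w_k^\perp$. It has a nondegenerate law. At a zero, its absolute Jacobian is $J\prod_k\rho_k^{b_k}/\partial_\rho\Gamma_k\le J\prod_k\rho_k^{b_k}$. We count only zeros satisfying (11).

*Step 2: the density.* The vectors $G\hat w$ and $PG^T\hat\alpha$, restricted to the supports, are independent and standard Gaussian. Since $u^2+v^2=Q^2+2s$,

$$\|z\|^2/\rho^2+\|Pp\|^2/\sigma^2=\|h_B\|^2+\|g_S\|^2-2s .$$

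With $\varphi$ the standard Gaussian density, the density of the field at $0$ is thus

$$\prod_k\sqrt{2\pi}\,\rho^{-s}\sigma^{1-b}e^{s}\,\varphi(h_B)\,\varphi(g_S).\tag{14}$$

*Step 3: the determinant.* Let $\mathbf X$ be block diagonal with blocks $\eta^{-1}X[S_k,B_k]$. Let $\Pi$ map the $d$ free coordinates of $A$ to all its nonzero entries. Eliminating $\tau$ and taking a Schur complement gives

$$J=\tilde\gamma^{\sum_kb_k-d}\det(\Pi^T\mathbf X\mathbf X^T\Pi),$$

with $0^0=1$, and with $J=0$ if $d>\sum_kb_k$.

Suppose one block is changed by $ye^T$ or $ey^T$ with $e$ fixed. Its minors are affine in $y$, so by Cauchy–Binet $J$ is a nonnegative polynomial of degree at most two in $y$. Such a polynomial is a positive semidefinite form in $(1,y)$. Bounding the form by its trace gives

$$J(y)\le(1+\|y\|^2)\,\mathbb EJ(\tilde y),\qquad\tilde y\text{ standard Gaussian}.$$

Conditionally on a zero, a noise block equals $(z/\rho)\hat w^T+\hat\alpha(Pp/\sigma)^T$ plus an unconditioned Gaussian component on $\hat\alpha^\perp\otimes\hat w^\perp$. Apply the inequality to these two rank-one terms, and then to the rank-one mean, whose norm is at most $\sqrt{\nu b}/\eta$. This yields

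$$\mathbb E[J\mid\Phi=0]\le\prod_k\Delta_k^{O(1)}\cdot\mathbb EJ_0,$$

where $J_0$ is computed with independent standard Gaussian blocks.

Each nonzero maximal minor of $\Pi$ equals $\pm1$ and omits one entry from each nonempty $\mathcal A_i$. For such a selection, let $d_k$ count the retained entries of label $k$. Distinct selections give orthogonal products of Gaussian minors, and a Gaussian determinant of order $d_k$ has second moment $d_k!$. Cauchy–Binet therefore gives

$$\mathbb EJ_0=\sum_{\text{selections}}\prod_kd_k!\binom{b_k}{d_k}\tilde\gamma^{\,b_k-d_k}.$$

Now $\tilde\gamma+u\sigma/\rho=U\sigma/\rho$ and $u\sigma/\rho=s/(\rho\omega)$. By the binomial theorem and $d_k!\le3\sqrt s\,(s/e)^{d_k}$, the factor of label $k$ is at most

$$3\sqrt s\,e^{-d_k}(U\sigma/\rho)^b(\rho\omega)^{d_k}.$$

Multiply by (14) and by $\prod_k\rho_k^{b_k}$. We have $\sum_k(s_k-d_k)\le N$, and $\prod_k\sigma_k\Delta_k^{O(1)}\le(T_0\ell)^{O(K)}$ by the AM–GM inequality. The Kac–Rice integrand is therefore at most

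$$(T_0\ell)^{O(K)}\prod_kU_k^{b_k}\varphi(h_{B_k})\varphi(g_{S_k})\ \prod_{i\text{ active}}\Big(\sum_{k\in\mathcal A_i}\frac1{\rho_k}\prod_{k'\in\mathcal A_i\setminus\{k\}}\omega_{k'}\Big).\tag{15}$$

*Step 4: change of variables.* The last factor for row $i$ is exactly the absolute Jacobian of the linear map $(\alpha^i,\tau_i)\mapsto(\tau_i/\rho_k-\omega_k\alpha_{ik})_{k\in\mathcal A_i}$ with $\rho,\omega$ held fixed. Also $U^b\le\delta^{-1}\int_{U'}^{(1+\delta)U'}V^{b-1}dV$, which supplies the polar Jacobian of $(V,\hat w)\mapsto V\hat w$. By (12) and (13), passing to the rounded values and to the copy changes the Jacobians and densities by a factor $e^{O(K)}$.

The off-support entries of $h$ and $g$ use the disjoint submatrices $G_k[S_k,B_k^c]$ and $G_k[S_k^c,B_k]$. At each zero they are independent standard Gaussians, conditionally on the field. We integrate them subject to $h_{jk}\le\theta_k$, and to $g_{ik}\le\tau_i/\rho_k$ for negative labels of active rows.

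Fix the rounded values and the set of positive pairs $(i,k)$ with $\alpha_{ik}\ne0$. There are $(T_0\ell)^{O(K)}$ choices. The copy then determines the supports and all integration variables. Indeed, $V\hat w=(H-\theta')_+$, and in an active row $\tau_i'$ is the unique solution of

$$\sum_{k\in\mathcal P_i\cap\mathcal A_i}\frac{\tau_i'/\rho_k'+\mu_k'-Z_{ik}}{\omega_k'}=\sum_{k\in\mathcal N_i}\frac{(Z_{ik}-\tau_i'/\rho_k')_+}{\omega_k'},$$

because the left side is strictly increasing and the right side is nonincreasing. This also determines $\alpha^i$. Different supports thus have disjoint images, and their Gaussian integrals over $E$ sum to at most $\Pr(E)$. ∎

### 5.3. Concentration

For a standard Gaussian vector $Z$ and fixed thresholds $t_i$, let $\Sigma_0=\#\{i:Z_i>t_i\}$ and $\Sigma_r=\sum_i(Z_i-t_i)_+^r$. For $\xi\ge1$, with probability $1-O(e^{-\Omega(\xi)})$,

$$\sum_{r=0,1}|\Sigma_r-\mathbb E\Sigma_r|\le\sqrt{\xi\,\mathbb E\Sigma_0}+\xi,\qquad\big|\sqrt{\Sigma_2}-\sqrt{\mathbb E\Sigma_2}\big|\le\sqrt\xi .\tag{16}$$

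The first bound is Bernstein's inequality, since the $j$-th absolute central moment of each summand is at most $\psi_0(t_i)\,j!\,O(1)^j$. The second is Gaussian concentration for a 1-Lipschitz function.

Fix $\mathcal R$ and grid values $\theta_k'$, $\rho_k'>0$ and $\tau_i''$. Let $\xi_k\ge1$ be the least number for which (16) holds for $H_k$ with threshold $\theta_k'$, and for $(Z_{ik})_{i\in\mathcal R\setminus\mathcal Y_k}$ with thresholds $\tau_i''/\rho_k'$. For a Gaussian array, the $\xi_k$ are independent with exponential tails.

Let $E$ be the event that $\sum_k\xi_k>c'K\log(T_0\ell)$ for one of these $(T_0\ell)^{O(K)}$ choices. For a large constant $c'$, the bound of Lemma 2 is at most $e^{-K}$. Take a union bound over the $O(\ell)$ values of $T_0$. Then w.h.p. every KKT pair has a copy outside $E$, with $T\le T_0<2T$.

Apply (16) to this copy, bracketing each $\tau_i'$ between consecutive grid points and using monotonicity in the thresholds. Each threshold used is within $O(\delta)(1+|t|)$ of its true value $t$. Such a change alters $\mathbb E\Sigma_r$ by $O(\delta\ell\,\mathbb E\Sigma_r+1)$, because thresholds above a large multiple of $\sqrt\ell$ contribute $O(1)$, and below that level $\psi_r$ changes by a factor $1+O(\delta\ell)$.

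By (12) and (16) at the upper thresholds, the expectations involved are $O(\Delta^2+\xi)$. Also $V/U$ and $\omega'/\omega$ are $1+O(\delta)$, and $\mathbb E\Sigma_0\lesssim\Sigma_0+\xi$. Hence (8) and (9) hold after replacing $\xi_k$ by a constant multiple of $\xi_k+\delta\ell\Delta_k^2$. By (13), the sum remains $O(K\log(T\ell))$. ∎

## 6. Appendix B: Bounds for All Labels

### 6.1. Further Properties of the Noise

Put $\theta_0=\sqrt{2\log M}$, $t_0=\sqrt{2\ell}$ and $\epsilon=\log\ell/\sqrt\ell$. Let $\Theta_k$ be the largest norm of a column of $G_k$ restricted to $\mathcal Y_k$. For a large constant $c$, the following hold w.h.p.

**(G2)** For every $k$ and every unit vector $e$ with $\|e\|_1\le\ell^5$, at least $\ell^4$ entries of $G_k^Te$ exceed $\theta_0-2c\epsilon$.

**(G3)** $\sum_k(\Theta_k-\theta_0-c\epsilon)_+\le K/\ell^2$. Moreover, on any set of at most $\nu+1$ rows, each $G_k$ has $O(\ell^{1/4})$ columns of norm above $\theta_0(1+\ell^{-1/4})$.

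**(G4)** For all $k$ and all $j,j'$ in block $k$,

$$\Big|\frac1N\sum_{i\notin\mathcal Y_k}1[G_{ij}>0]\,G_{ij'}-\frac{1[j=j']}{\sqrt{2\pi}}\Big|\le K^{-1/3}.$$

For (G2), we use Maurey's sampling argument on the event (G1). Sampling $\ell^{15}$ signed coordinates gives a vector $e'$, from a fixed family of size $e^{O(\ell^{16})}$, with $\|e-e'\|\le1/\ell$ and $\|G_k^T(e-e')\|_\infty\le1/\ell$. For each fixed $e'$ of norm at least $1-1/\ell$, the entries of $G_k^Te'$ independently exceed $\theta_0-c\epsilon$ with probability at least $\ell^{17}/M$. Chernoff's bound and a union bound give (G2).

For (G3), a Gaussian vector of bounded dimension has norm above $t\ge2$ with probability at most $t^{O(1)}e^{-t^2/2}$. Markov's inequality gives the first claim. In the second, the expected count is $e^{-\Omega(\ell^{3/4})}$, so a union bound over $K^{O(1)}$ choices applies. Event (G4) follows from sub-Gaussian concentration.

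Through Section 7.1, we argue deterministically on (G1)–(G4) and the event of Theorem 2. We use $\psi_1\sim\psi_0/t$ and $\psi_2\sim2\psi_0/t^2$ as $t\to\infty$, and the bound

$$\psi_0(t)\lesssim\sqrt\ell\,\psi_1(t)+1/(M+N)\quad\text{for all }t.\tag{17}$$

### 6.2. Tame Labels

Call a label *tame* if $m\le2$ and $\|\alpha\|_1\le\ell^4$.

**Lemma 3.** *A tame label has $a=1+O(1/\ell)$, $\sigma\gtrsim1$ and $\theta\ge\theta_0-O(\epsilon)$. With $\xi$ from Theorem 2 for any $\mathcal R$, it satisfies:*

(a) $\sqrt\ell/\rho\lesssim v\lesssim\sqrt{(s+b)\ell}$ and $U\lesssim\sqrt{b/\ell}+\sqrt\xi$;

(b) $\rho^{-2}\lesssim b\lesssim\rho^{-2}+\ell\xi$;

(c) $s\lesssim b+\ell\xi$ and $b\lesssim s+\ell^2+\ell\xi$;

(d) $s(\mathcal R)\lesssim\sqrt\ell\,\omega\beta(\mathcal R)+\ell\xi$.

*Proof.* Note that $\tilde\gamma=\kappa\ell\theta_0\lesssim\ell^{3/2}$. An equality in (4) gives $|a-1|\lesssim\eta\Lambda\ell^4$, and $\sigma\ge a/\sqrt{n_k}$. Apply (G2) to $\hat\alpha$. One of the $\ell^4$ resulting columns has $w_j\le2/\ell^4$, and (4) at that column bounds $\theta$.

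The bounds on $v$ follow from (7) and (G1). The bound on $U$ follows from (8), since $\theta\gtrsim\sqrt\ell$. Combining (17) with (9) gives (d), and combining it with (8) gives

$$b\lesssim\sqrt\ell\,U/\rho+\ell\xi .\tag{18}$$

Substituting (a) into (18), and using $m^2\le b\rho^2$, gives (b).

Next, $s\le Uv$ and (a) give $s\lesssim b+\ell U^2\lesssim b+\ell\xi$. By (18), (a) and (7), $b\lesssim s+\tilde\gamma\rho\omega+\ell\xi$. To finish (c), we may assume that $b\ge s$ and that $b$ exceeds a large multiple of $\ell\xi$. Then $\rho^2b\lesssim1$ by (b), so $\tilde\gamma\rho\omega\lesssim\ell^{3/2}\rho\sqrt{b\ell}\lesssim\ell^2$. ∎

Let $I$ consist of the $\lceil K/\ell^{10}\rceil$ rows with smallest $\tau_i$.

**Lemma 4.** *Every label is tame, with $m_k=1+O(1/\ell)$ and $s_k+b_k\lesssim\ell^2+\ell\xi_k$, where $\xi_k$ is taken for $\mathcal R=[N]$. Moreover $T\lesssim\ell^2$, only $O(\ell^2)$ rows have $\tau_i\le0$, and $\tau_i\gtrsim\ell^{-1/2}$ outside $I$.*

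*Proof.* Since $T\le N+M$, we have $\sum_k\xi_k\lesssim K\ell$. By Lemma 1, some label has $m\le2$, $\|\alpha\|_1\lesssim1$ and $\xi\lesssim\ell$. For this label, Lemma 3 gives $s\lesssim\ell\sqrt{s+b}+\ell^2$ and $b\lesssim s+\ell^2$, so $s+b\lesssim\ell^2$. Denote its value of $\rho$ by $\rho_\circ$. By Lemma 3(b) and (9),

$$\rho_\circ\gtrsim1/\ell,\qquad\sum_i\psi_0(\tau_i/\rho_\circ)\lesssim\ell^2 .\tag{19}$$

Thus $I_0=\{i:\tau_i\le\rho_\circ\}$ has size $O(\ell^2)$. For $i\notin I$ we have $|I|\,\psi_0(\tau_i/\rho_\circ)\lesssim\ell^2$, so $\tau_i\ge(1-o(1))t_0\rho_\circ\gtrsim\ell^{-1/2}$.

Replace $w_k$ by $\bar w$ whenever $m_k>1+1/\ell$ or $\mathcal Y_k$ meets $I_0$. All L1 norms are now at most 2, so the replaced labels keep their margins. On a positive instance of an unreplaced label, $\tau_i>\rho_\circ\ge2\Lambda/\sqrt M$, so the largest negative score does not increase. The new point is therefore feasible. Each label of the first kind saves at least $1/(2\ell)$, while the others cost $O(\ell^2\eta\Lambda)=o(1/\ell)$ in total. By optimality, there is no label of the first kind.

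Averaging (4) over the block gives

$$\theta\sigma=(1-a)/\eta\ge-O(\Lambda\|\alpha\|_1/\sqrt M).\tag{20}$$

By (6), $\beta^T\tau\lesssim\Lambda a+\Lambda\|\alpha\|_1/\sqrt M$. Let $a^*=\max_ka_k$. Since $\beta_{ik}\le\nu a^*$, we also have $\beta^T\tau\ge\rho_\circ\|\beta\|_1-O(\Lambda\ell^2a^*)$. Hence $\|\alpha_k\|_1\lesssim\ell^{7/2}a^*$ for all $k$. Now (20) gives $a^*\le1+o(a^*)$, so every label is tame.

If $\rho_k\ge\rho_\circ$, Lemma 3(b,c) gives the bound on $s_k+b_k$. Otherwise $\psi_0(\tau_i/\rho_k)\le2\psi_0(\tau_i/\rho_\circ)$ for every $i$, so the bound follows from (9), (19) and Lemma 3(c). Summing gives $T\lesssim\ell^2$. ∎

Theorem 2 now holds with $\sum_k\xi_k\lesssim K\log\ell$ for every $\mathcal R$. From here on, $\xi_k$ is the largest of its values for $\mathcal R=[N]$, $I$ and $I^c$. Also $\beta_{ik}\lesssim1$ and $\sum_k\beta_k(I)\lesssim|I|$, because the rows of $A$ sum to zero.

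### 6.3. Removing the Restriction

**Lemma 5.** *Uniformly in $k$, $\|\alpha_k-\mathbf 1_{\mathcal Y_k}/n_k\|=o(1)$. The KKT pairs of the restricted problem are exactly the optimal pairs of (1).*

*Proof.* Average (3) over $\mathcal Y_k$ and sum over $k$. Since $\sum_ka_k\ge\sum_km_k$, Lemma 3 and (G3) give

$$\sum_k\frac1{n_k}\sum_{i\in\mathcal Y_k}\tau_i\le\sum_k\Big(\frac{m_k\Theta_k}{\sqrt{n_k}}-\theta_k\sigma_k\Big)\le\sum_k\frac{m_k\Theta_k-a_k\theta_k}{\sqrt{n_k}}\lesssim K\epsilon .$$

The negative $\tau_i$ have total magnitude $O(\Lambda\ell^2)$, so $\sum_i(\tau_i)_+\lesssim K\epsilon$. By (G4) and (3),

$$\|w_k\|_\infty\lesssim\frac1N\sum_i(\tau_i)_++K^{-1/3}\lesssim\epsilon\quad\text{for every }k.\tag{21}$$

Choose $\nu+1$ labels with $\xi\lesssim\log\ell$ and $\beta(I)\le\ell^{-5}$. They have $\omega\lesssim\ell^{3/2}$. Lemma 3(d) gives $s(I)\lesssim\ell\xi$, and (9) then gives $F_1(I)\lesssim\sqrt\ell\,\xi$. Every instance is negative for one of these labels. Since $\psi_1(t)\ge(-t)_+$ and $\rho^2\lesssim\epsilon$, we obtain $\sum_i(-\tau_i)_+=o(\sqrt\ell)$. Thus (6) gives, for every label,

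$$\alpha_+^TGw\ge(1-o(1))\theta_0\sigma .\tag{22}$$

By (G3) and (21), the restriction of $G_kw_k$ to any set of at most $\nu+1$ rows has norm at most $(1+o(1))\theta_0$. By (22), its restriction to $\mathcal Y_k$ already has norm at least $(1-o(1))\theta_0$. Its other entries are therefore $o(\sqrt\ell)$, so $\max_i|\tau_i|=o(\sqrt\ell)$.

By (3), any row with $\alpha_{ik}>0$ now satisfies

$$(G_kw_k)_i\le\min_{i'\in\mathcal Y_k}(G_kw_k)_{i'}+o(\sqrt\ell)\le(1+o(1))\theta_0/\sqrt{n_k}.$$

Together with (22), this gives $\sigma\le(1+o(1))/\sqrt{n_k}$. Hence $\|\alpha-\mathbf 1_{\mathcal Y_k}/n_k\|^2=\sigma^2-2a/n_k+1/n_k=o(1)$.

For $j$ in block $k'$, tameness now gives

$$(X^T\alpha_k)_j=|\mathcal Y_k\cap\mathcal Y_{k'}|/n_k+o(1).$$

This exceeds $-1$, and for $k'\ne k$ it is less than 1 by Assumption 1. Each row of $A$ has positive mass at most $\nu+o(1)<C$. So $(W,A)$ is optimal for (1).

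By complementary slackness with this $A$, every primal optimum of (1) is nonnegative, is supported on the proper blocks, and has zero loss. Every optimal pair of (1) is therefore a KKT pair of the restricted problem. ∎

## 7. Appendix C: Proof of the Sparsity Law

### 7.1. Proof for Theorem 1

*Step 1: discarding atypical labels.* Let $\mathcal T=\{k:\xi_k\le\ell^{1/4},\ \beta_k(I)\le\ell^{-5}\}$. Its complement has size $O(K\ell^{-1/4}\log\ell)$. By Lemma 4,

$$\sum_{k\notin\mathcal T}(s_k+b_k)=o(K\ell^2).\tag{23}$$

By (6) and Lemmas 3 and 5,

$$\beta_k^T\tau\le\sigma_km_k(\Theta_k-\theta_k)\lesssim\epsilon+(\Theta_k-\theta_0-c\epsilon)_+ .$$

Sum this over $k\notin\mathcal T$, using $\tau_i\gtrsim\ell^{-1/2}$ outside $I$ and $\tau_i\ge-2\Lambda$ on $I$. We get

$$\sum_{k\notin\mathcal T}\beta_k(I^c)\lesssim\sqrt\ell\,\big(|\mathcal T^c|\epsilon+K/\ell^2+\Lambda|I|\big)=o(K).$$

The total negative mass is $\sum_ka_k\sim K$, so

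$$\sum_{k\in\mathcal T}\beta_k(I^c)\sim K .\tag{24}$$

*Step 2: the dual equations.* For $k\in\mathcal T$, Lemmas 3 and 4 give $s+b\lesssim\ell^2$ and $s(I)=o(\ell^2)$. Let $\rho_*=\max_{k\in\mathcal T}\rho_k$. The argument after (19) gives $\tau_i/\rho_*\ge(1-o(1))t_0$ outside $I$. Put

$$\Psi(\mathcal R)=\sum_{i\in\mathcal R}\psi_0(\tau_i/\rho_*),\qquad\pi_k=\exp\big(-\ell(\rho_*^2/\rho_k^2-1)\big)\le1 .$$

By (9), $\Psi(I^c)\lesssim\ell^2$. Thresholds above $t_0$ contribute $O(1)$ to $F_0$, $F_1$ and $\Psi$. For $t\sim t_0$, we have $\psi_1(t)\sim\psi_0(t)/t_0$ and, uniformly in $k$, $\psi_0(t\rho_*/\rho_k)=(\pi_k+o(1))\psi_0(t)$. Hence, whenever $\mathcal R\subseteq I^c$ and (9) holds for it with $\xi\le\ell^{1/4}$,

$$s(\mathcal R)=\pi_k\Psi(\mathcal R)+o(\ell^2),\qquad\omega\beta(\mathcal R)=(1+o(1))\frac{s(\mathcal R)}{t_0}+O(\sqrt{\xi s}+\xi).\tag{25}$$

*Step 3: typical supports have order $\ell^2$.* Lemma 3(a,b) gives $U\rho\lesssim\sqrt\xi$, hence $u/v\lesssim\sqrt{\xi/\ell}$. It also gives $v\gtrsim\sqrt\ell$. Dividing (25) by $\omega\asymp v$ and using $s=uv$,

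$$\beta(I^c)\lesssim u/\sqrt\ell+\sqrt{\xi u/v}+\xi/v=u/\sqrt\ell+o(1).$$

By (24), some label in $\mathcal T$ has $u\gtrsim\sqrt\ell$. For this label, Lemma 3 gives in turn $b\gtrsim\ell^2$, $\rho\lesssim1/\ell$, $v\gtrsim\ell^{3/2}$ and $s=uv\gtrsim\ell^2$. Therefore $\Psi(I^c)\asymp\ell^2$.

The label attaining $\rho_*$ then has $s\gtrsim\ell^2$, so $\rho_*\lesssim1/\ell$ by Lemma 3(b,c). It follows that $b_k\asymp\ell^2$ for every $k\in\mathcal T$.

*Step 4: the constants.* For $k\in\mathcal T$, (8) now gives $\theta\sim\theta_0$, $U/\rho\sim b/\theta_0$ and $U^2\sim2b/\theta_0^2$. Put $\chi_k=U_k/t_0\asymp1$, and note that $s_0=t_0^2\theta_0^2/2=\ell\theta_0^2$. Using (7) and $\sigma\sim n_k^{-1/2}$, we obtain

$$b_k\sim\chi_k^2s_0,\qquad\frac1{\rho_k}\sim\frac{\chi_kt_0\theta_0}2,\qquad t_0\omega_k\sim\chi_k\sqrt{n_k}\,s_0,\qquad s_k=\big(\chi_k^2-\kappa\sqrt{n_k}+o(1)\big)s_0 .\tag{26}$$

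Let $\chi_*$ be the value of $\chi_k$ for the label attaining $\rho_*$, so that $\chi_k\ge\chi_*-o(1)$. If $\pi_k\ge1/\ell$, then $\rho_k\sim\rho_*$ and $\chi_k=\chi_*+o(1)$. Otherwise $s_k=o(\ell^2)$ by (25). Since $s_k\ge0$, in both cases

$$\chi_k^2=\max(\chi_*^2,\kappa\sqrt{n_k})+o(1),\qquad\beta_k(I^c)=\frac{(\chi_*^2-\kappa\sqrt{n_k})_+}{\chi_*\sqrt{n_k}}+o(1).$$

Equation (24) becomes $f(\chi_*)=1+o(1)$. Since $f(x)/x$ is nondecreasing, $\chi_*=\chi+o(1)$. Together with (23) and (26), this proves the first two claims.

*Step 5: individual instances.* Take any $\mathcal R\subseteq I^c$ and put $p_{\mathcal R}=\Psi(\mathcal R)/\Psi(I^c)$. By Theorem 2, (25) applies to all but $o(K)$ labels of $\mathcal T$. These labels satisfy

$$s_k(\mathcal R)=p_{\mathcal R}s_k+o(\ell^2),\qquad\beta_k(\mathcal R)=p_{\mathcal R}\beta_k(I^c)+o(1).$$

Each remaining label of $\mathcal T$ contributes $O(\ell^2)$ and $O(1)$ respectively, and Step 1 covers $\mathcal T^c$. Summing gives

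$$\sum_ks_k(\mathcal R)=s_0\bar q\sum_k\beta_k(\mathcal R)+o(K\ell^2).$$

Rows of $A$ sum to zero, so Lemma 5 gives $\sum_k\beta_k(\mathcal R)=\sum_{i\in\mathcal R}\sum_{k\in\mathcal P_i}1/n_k+o(K)$. Apply this to the rows of $I^c$ where $nnz(\alpha^i)$ exceeds its claimed value, and then to the other rows of $I^c$. The rows of $I$ contribute $o(K\ell^2)$ by (23) and Step 2. This proves the third claim. ∎

### 7.2. Proof for Proposition 1

The mean of $X$ has operator norm at most $\sqrt{\nu M}$, and w.h.p. the singular values of $G$ lie in $\sqrt D\pm2\sqrt N$. Hence $\|XX^T/(\eta^2D)-\mathrm{Id}\|\le\delta_0$ for some $\delta_0\asymp M^{-1/2}+(\eta\sqrt K)^{-1}$.

Rescale $A$ by $\eta^2D$. Let $c_i$ be the positive entry of $\alpha^i$ and $\beta^i$ its negative part, so that $\|\beta^i\|_1=c_i$. The dual minimizes

$$\frac{\|X^TA\|_F^2}{2\eta^2D}-\sum_ic_i\qquad\text{subject to }c_i\le C\eta^2D .$$

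The feasible point with $c_i=1$ and uniform $\beta^i$ has value at most $-N/2+O(N\delta_0)$. The objective is at least $\sum_i\big[\frac{1-\delta_0}2(c_i^2+\|\beta^i\|^2)-c_i\big]$. Completing the square shows that the optimum satisfies

$$\sum_i\big[(c_i-1)^2+\|\beta^i\|^2\big]\lesssim N\delta_0 .$$

At least half of the rows therefore have $c_i\ge1/2$ and $\|\beta^i\|^2\lesssim\delta_0$. By Cauchy–Schwarz, each of them has $nnz(\beta^i)\ge c_i^2/\|\beta^i\|^2\gtrsim1/\delta_0$. ∎
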